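# Global Error Bounds for Filtering-Clustering: Exact Exponents and Data-Independent Constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** The analysis of generalized dual gradient ascent (GDGA) for filtering-clustering problems rests on a Lipschitz global error bound for the dual problem. For non-polyhedral $\ell_p$ penalties this bound can fail, and the known sufficient conditions restrict the unknown solution. We remove these conditions for every $p\in(1,\infty)$. For every difference operator we prove a Hölder global error bound whose constant is explicit and independent of the data. Its exponent is determined by a combinatorial invariant of the operator, which we call the depth. The exponent is optimal for every operator $B\otimes I_m$ with $m\ge2$, including convex clustering on any weighted graph. We also find the exact exponent of each individual instance, for arbitrary operators. These results give the exact worst-case rate of GDGA.

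## 1 Introduction

Trend filtering [20] and convex clustering [12] both fit a signal while penalizing its differences. Ho, Lin and Jordan [10] treat them together through the problem

$$\min_{\beta\in\mathbb R^d}\ f(\beta)+\lambda\sum_{j=1}^n\|D_j\beta\|_p, \tag{1}$$

with a smooth, strongly convex loss $f$, matrices $D_j\in\mathbb R^{m\times d}$ and $\lambda>0$. Their main theorem asserts a Lipschitz *global error bound* (GEB) for the dual of (1) when $p=1$ or $p\in[2,\infty]$. They deduce from it that GDGA converges linearly.

The assertion holds in the polyhedral cases $p\in\{1,\infty\}$, but it is false in general for $2\le p<\infty$. The revised version [11] gives a counterexample and adds the hypothesis that $D_j\beta^*\neq0$ for all $j$ at the solution $\beta^*$. In convex clustering, this means that no two adjacent points are merged. Strict complementarity is a weaker sufficient condition [8, 22]. Lipschitz bounds have also been characterized through Abadie's constraint qualification [15] and through subregularity of the KKT mapping [14]. Neither [10] nor [11] covers $1<p<2$.

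Hölder bounds need no such hypotheses. They are known for convex quadratic systems [19], second-order cones [17], products of $p$-cones [16] and, recently, more general convex systems [21]. Their exponents come from a singularity degree, and their constants depend on the instance. For elliptic quadratic inequalities, Bartelt and Li [3] showed that the exact exponent of each system is a computable power of $1/2$. To our knowledge, this literature gives neither a constant valid for all data nor the exponent forced by a given operator.

**Our contributions.** Let $1<p<\infty$, $q=p/(p-1)$ and $r=\max\{2,q\}$.

1. We define the *depth* $h(D)$ of the stacked operator $D$. We prove that every instance satisfies a GEB with exponent
$$\frac1{2r^{h(D)}-1}$$
and an explicit constant that depends on $f$ only through its smoothness and strong convexity parameters (Theorem 3.5). For every $D=B\otimes I_m$ with $m\ge2$, no larger exponent is valid, even if the constant may depend on the data (Theorem 3.6).

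2. For arbitrary $D$, we determine the exact exponent of each instance (Theorem 3.8). It is $1/(\gamma^*-1)$, where $\gamma^*=2^aq^b$ for integers $a,b\ge0$. This extends the phenomenon found in [3] from quadratics to all $\ell_q$ balls, and it identifies precisely the instances on which the bound asserted in [10] holds.

3. We obtain matching upper and lower rates for GDGA. For $D=B\otimes I_m$ with $m\ge2$ and $\nu=r^{h(D)}>1$, the worst squared error after $k$ steps on the squared loss is $\Theta(k^{-\nu/(\nu-1)})$ (Corollary 4.3).

**Paper Organization.** Section 2 sets up the dual problem. Section 3 proves the error bounds, and Section 4 applies them to GDGA. Two auxiliary proofs are in Section 5. Section 6 describes what remains open.

**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\mathbb B_q^n$ for the product of $n$ unit $\ell_q$ balls of $\mathbb R^m$. A vector $x\in\mathbb R^{mn}$ has blocks $x_j$ and entries $x_{jl}$, and $x_T$ collects the blocks indexed by $T$. The symbol $\lesssim$ hides a constant depending on the instance.

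## 2 Background

### 2.1 Filtering-clustering problems

**Assumption 2.1.** *The loss $f$ is $\mu$-strongly convex with $\ell$-Lipschitz gradient, $1<p<\infty$, and the matrix $D$ obtained by stacking $D_1,\dots,D_n$ is nonzero.*

This assumption is in force throughout. A point $\beta$ is *$\varepsilon$-optimal* if $\|\beta-\beta^*\|^2\le\varepsilon$.

### 2.2 Specific instances

The *squared loss* with data $y$ is $f(\beta)=\frac12\|\beta-y\|^2$. Operators $D=B\otimes I_m$ arise when one scalar difference matrix $B$ acts on an $\mathbb R^m$-valued signal. In convex clustering, $B$ is the weighted incidence matrix of a graph. In vector-valued trend filtering, it is a difference matrix of any order. Isotropic total variation is not of this form, but our results for general $D$ apply to it.

### 2.3 The dual form

As in [10], the dual of (1) is

$$\min_{\alpha\in\mathbb B_q^n}\ \bar f(\alpha):=f^*(\lambda D^\top\alpha). \tag{2}$$

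Let $\Omega^*$ be its optimal set, and let $\Delta(\alpha)$ be $\bar f(\alpha)$ minus the optimal value. Put $\beta(\alpha)=\nabla f^*(\lambda D^\top\alpha)$. Then $\beta(\alpha)=\beta^*$ on $\Omega^*$, and $\nabla\bar f(\alpha)=\lambda D\beta(\alpha)$ is Lipschitz with constant $L=\lambda^2\|D\|^2/\mu$. The projected gradient map and the residual are

$$G_\eta(\alpha)=\operatorname{proj}_{\mathbb B_q^n}\big(\alpha-\eta\nabla\bar f(\alpha)\big),\qquad R(\alpha)=G_1(\alpha)-\alpha .$$

We use two standard facts. For $0<\eta\le1/L$, the map $G_\eta$ is nonexpansive, and for feasible $\alpha,z$ [5, Lemma 2.3],

$$2\eta\big(\bar f(G_\eta(\alpha))-\bar f(z)\big)\le\|\alpha-z\|^2-\|G_\eta(\alpha)-z\|^2. \tag{3}$$

For $0<\eta\le1$ [4, Theorem 10.9],

$$\eta\|R(\alpha)\|\le\|G_\eta(\alpha)-\alpha\|\le\|R(\alpha)\|. \tag{4}$$

## 3 Global Error Bound Condition

We first reduce the GEB to a growth property of $\Delta$. We then find the growth order of an operator, and finally that of a single instance.

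### 3.1 Problem structure

The *fiber* of a feasible point $\alpha'$ is $\mathcal F(\alpha')=\{\alpha\in\mathbb B_q^n: D^\top\alpha=D^\top\alpha'\}$.

**Lemma 3.1.** *Let $\alpha^*\in\Omega^*$ and $\alpha=\alpha^*+x\in\mathbb B_q^n$. Then $\langle D\beta^*,x\rangle\ge0$ and*

$$\frac{\lambda^2}{2\ell}\|D^\top x\|^2\le\Delta(\alpha)-\lambda\langle D\beta^*,x\rangle\le\frac{\lambda^2}{2\mu}\|D^\top x\|^2. \tag{5}$$

*The middle term also lies between $\frac\mu2\|\beta(\alpha)-\beta^*\|^2$ and $\frac\ell2\|\beta(\alpha)-\beta^*\|^2$. Moreover, $\Omega^*=\mathcal F(\alpha^*)$.*

*Proof.* The first claim is the optimality condition at $\alpha^*$. The middle term of (5) is a Bregman divergence of $f^*$, which is $1/\ell$-strongly convex and $1/\mu$-smooth. By conjugacy, it is also a Bregman divergence of $f$ between $\beta^*$ and $\beta(\alpha)$. The last claim follows from (5). □

**Definition 1.** Problem (2) satisfies the *GEB with exponent* $\theta\in(0,1]$ if, for some $\tau$,
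$$\operatorname{dist}(\alpha,\Omega^*)\le\tau\|R(\alpha)\|^\theta\quad\text{on }\mathbb B_q^n.$$
It has *growth of order* $\gamma\ge2$ with constant $A$ if $\operatorname{dist}(\alpha,\Omega^*)^2\le A\,\Delta(\alpha)^{2/\gamma}$ on $\mathbb B_q^n$. A *slow curve of order* $\gamma$ is a family of feasible points $\alpha(t)$ such that, for some $c_1,c_2>0$ and all small $t>0$,
$$\operatorname{dist}(\alpha(t),\Omega^*)\ge c_1t,\qquad\Delta(\alpha(t))\le c_2t^\gamma .$$

The condition studied in [10] is the case $\theta=1$. The next lemma is in the spirit of [6, 8], and we prove it in Section 5.1.

**Lemma 3.2.** *(a) Growth of order $\gamma$ with constant $A$ implies the GEB with exponent $1/(\gamma-1)$, where*

$$\tau^{\gamma-1}=\max\big\{(4A)^{\gamma/2}\max\{1,L\},\ 2(2\sqrt{mn})^{\gamma-2}\big\}. \tag{6}$$

*(b) Suppose there is a slow curve of order $\gamma>2$, and let $0<\eta\le1/L$. Then*
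$$\operatorname{dist}(G_\eta^k(\alpha(t)),\Omega^*)\ge c_1t/2\quad\text{for all } k\le c_1^2t^{2-\gamma}/(8\eta c_2).$$
*Furthermore, the GEB fails for every exponent larger than $1/(\gamma-1)$.*

### 3.2 The depth of an operator

Fix an ordering of the blocks and scan the rows of $D$ block by block. Call a row *basic* if it is not in the span of the earlier rows, and *free* otherwise.

Let $W$ be the $mn\times mn$ matrix whose column at a free row holds the coefficients expressing that row in the basic rows. All its other entries are zero. Denote its $m\times m$ blocks by $W_{ij}$. If $w=w^{\rm b}+w^{\rm f}$ is the splitting of a vector into basic and free coordinates, then

$$Ww=Ww^{\rm f},\qquad D^\top w^{\rm f}=D^\top Ww. \tag{7}$$

Write $i\sim j$ if block $i$ has a basic row, block $j$ has a free row, and either $i=j$ or $W_{ij}\ne0$. In that case $i$ comes no later than $j$ in the ordering.

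**Definition 2.** A *cascade of length* $k$ is a sequence of blocks $j_1,i_1,\dots,j_k,i_k$ with
$$i_s\sim j_s\quad(s\le k),\qquad i_s\sim j_{s+1}\quad(s<k),\qquad i_s\not\sim j_t\quad(s>t).$$
The *depth* $h(D)$ is the largest length of a cascade over all orderings. It is $0$ if there is no cascade.

The $i_s$ are distinct, and so are the $j_s$. Hence $h(D)\le\min\{n,\operatorname{rank}D,\ mn-\operatorname{rank}D\}$.

If $D=B\otimes I_m$, each block is entirely basic or entirely free. The basic blocks form a basis among the rows of $B$, and every such basis occurs. For a graph, the bases are the spanning forests, and $i\sim j$ means that the tree edge $i$ lies on the fundamental cycle of $j$. The depth therefore does not depend on the positive edge weights.

**Proposition 3.3.** *A simple graph whose components have at most $\bar n\ge2$ vertices has depth at most $\bar n-2$. The following values are exact.*

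| Graph | Depth |
|---|---|
| forest | $0$ |
| cactus containing a cycle | $1$ |
| $K_{2,b}$ with $b\ge3$ | $2$ |
| $K_{\bar n}$ with $\bar n\ge2$ | $\bar n-2$ |
| $a\times b$ grid with $a,b\ge2$ | $(a-1)(b-1)$ |

The proof is in Section 5.2. The second and third rows show that the depth can stay bounded while the rank and nullity both grow.

### 3.3 A GEB with a data-independent constant

We need two condition numbers, the first of which resembles the circuit imbalance measures of linear programming [9]:

$$\chi=\max\Big\{1,\ \max\sum_j\|W_{ij}\|_{q\to q}\Big\},\qquad \omega=\max\frac{\|e_i\|_q}{\|D^\top e\|}.$$

The maxima range over orderings, blocks $i$, and nonzero vectors $e$ supported on the basic rows. Set

$$\nu=r^{h(D)},\qquad c_q=\frac{\min\{1,q-1\}}r\le\frac12,\qquad H=\frac{5\sqrt n\,m^{1/2-1/r}\chi^2}{c_q}.$$

For example, take $p=2$ and an unweighted graph with $\bar n$ vertices. Then $W$ has entries in $\{0,\pm1\}$, and the flow on a tree edge is the total demand on one side of it. Thus $\chi\le n$, $\omega\le\sqrt{\bar n}$ and $H\le10n^{5/2}$.

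The inequalities of Clarkson [7] for $q\ge2$ and of Ball, Carlen and Lieb [2] for $q\le2$ state that $\|\frac{x+y}2\|_q^r+rc_q\|\frac{x-y}2\|_q^r\le1$ whenever $\|x\|_q,\|y\|_q\le1$. Consequently,

$$\Big\|\frac{x+y}2\Big\|_q\le1-c_q\Big\|\frac{x-y}2\Big\|_q^r. \tag{8}$$

The next result is an analogue of Hoffman's bound [13] for products of balls. As in Hoffman's bound, one constant serves all right-hand sides. The use of the slack at a midpoint to control fibers appears in [1]. The new step is to follow that slack along a shortest path, which turns out to be a cascade.

**Proposition 3.4.** *For all $\alpha,\alpha'\in\mathbb B_q^n$,*
$$\operatorname{dist}(\alpha,\mathcal F(\alpha'))\le H\big(\omega\|D^\top(\alpha-\alpha')\|\big)^{1/\nu}.$$

*Proof.* Let $\bar\alpha$ minimize $\sum_j\|\alpha_j-\bar\alpha_j\|_q$ over $\mathcal F(\alpha')$. Put $w=(\alpha-\bar\alpha)/2$ and $a_j=\|w_j\|_q\le1$. Order the blocks by nonincreasing $a_j$, so that $i\sim j$ implies $a_i\ge a_j$. Define
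$$e=w^{\rm b}+Ww,\qquad\delta=\max_i\|e_i\|_q,\qquad\vartheta=\frac{c_q}{2\chi}.$$
By (7), $D^\top e=D^\top w$, and so $\delta\le\omega\|D^\top(\alpha-\alpha')\|$.

Let $a$ be the largest $a_j$ among blocks with a free row, with $a=0$ if there are none. We claim that

$$\delta\ge(\vartheta a)^\nu. \tag{9}$$

We may assume that $a=a_{j_1}>0$, where block $j_1$ has a free row.

*Step 1: a directed graph.* Create a node $i^{\rm b}$ for each block with a basic row, and a node $j^{\rm f}$ for each block with a free row. Whenever $i\sim j$, draw the arc $j^{\rm f}\to i^{\rm b}$. Draw the reverse arc as well if $a_j\ge\vartheta a_i^r$. If a block has two nodes, they are joined in both directions. Let $S$ be the set of blocks whose nodes are reachable from $j_1^{\rm f}$.

*Step 2: some reachable node $i^{\rm b}$ satisfies $\delta>\vartheta a_i^r$.* Suppose not. Let $v$ equal $w^{\rm f}$ on the blocks in $S$ and zero elsewhere, and put $z=v-Wv$. By (7), $D^\top z=0$.

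If $i\notin S$, then $W_{ij}=0$ for all $j\in S$, so $z_i=0$. If $i\in S$, then
$$w_i-z_i=e_i-\sum_{j\notin S}W_{ij}w_j .$$
This vector vanishes if block $i$ has no basic row. Otherwise, every $j\notin S$ with $W_{ij}\neq0$ has $a_j<\vartheta a_i^r$. In both cases,
$$\|w_i-z_i\|_q\le(1+\chi)\vartheta a_i^r\le c_qa_i^r .$$
The point $\bar\alpha_i+w_i$ is the midpoint of $\alpha_i$ and $\bar\alpha_i$, so (8) gives $\|\bar\alpha_i+z_i\|_q\le1$. Thus $\bar\alpha+z\in\mathcal F(\alpha')$. For $i\in S$ we also have
$$\|\alpha_i-\bar\alpha_i-z_i\|_q\le a_i+c_qa_i^r\le\tfrac32a_i,$$
whereas $\|\alpha_i-\bar\alpha_i\|_q=2a_i$. Since $a_{j_1}>0$, this contradicts the choice of $\bar\alpha$.

*Step 3: a shortest path is a cascade.* Take a shortest path
$$j_1^{\rm f}\to i_1^{\rm b}\to j_2^{\rm f}\to\dots\to j_k^{\rm f}\to i_k^{\rm b}$$
to a node provided by Step 2. A relation $i_s\sim j_t$ with $s>t$ would give a shortcut. The path is therefore a cascade, and $k\le h(D)$.

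Since $a_{i_s}\ge a_{j_s}$, $r\ge2$ and $\vartheta\le1$, we have $\vartheta a_{j_{s+1}}\ge(\vartheta a_{j_s})^r$ and $\delta\ge(\vartheta a_{j_k})^r$. Hence $\delta\ge(\vartheta a)^{r^k}\ge(\vartheta a)^\nu$, which is (9).

*Step 4: conclusion.* A block with a free row has $a_i\le a$. Any other block has $w_i=e_i-(Ww)_i$, so $a_i\le\min\{1,\delta\}+\chi a$. By (9), every block satisfies $a_i\le(1+\chi/\vartheta)\delta^{1/\nu}$. Finally,
$$\|\alpha-\bar\alpha\|\le2\sqrt n\,m^{1/2-1/r}\max_ia_i\le H\delta^{1/\nu}.\qquad\square$$

**Theorem 3.5 (Uniform GEB).** *Every instance of (2) has growth of order $2\nu$ with constant*
$$A=H^2\big(2\ell\omega^2/\lambda^2\big)^{1/\nu}.$$
*With $\tau$ given by (6) for $\gamma=2\nu$, it therefore satisfies*
$$\operatorname{dist}(\alpha,\Omega^*)\le\tau\|R(\alpha)\|^{1/(2\nu-1)}\quad\text{for all }\alpha\in\mathbb B_q^n .$$

*Proof.* Let $\alpha^*\in\Omega^*$. Lemma 3.1 gives $\Omega^*=\mathcal F(\alpha^*)$ and $\|D^\top(\alpha-\alpha^*)\|^2\le2\ell\Delta(\alpha)/\lambda^2$. Apply Proposition 3.4 and then Lemma 3.2(a). □

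### 3.4 The exponent is optimal when $D=B\otimes I_m$

Lower bounds for Hölder exponents are classically built from chains of tangencies [17, 19]. We show that every cascade supports such a chain.

**Theorem 3.6.** *Let $D=B\otimes I_m$ with $m\ge2$ and $h=h(D)\ge1$. For every $\lambda>0$ there are data $y$ such that the squared-loss instance has $\beta^*=0$ and a slow curve of order $2\nu$. This instance satisfies no GEB with exponent larger than $1/(2\nu-1)$.*

*Proof.* *Step 1: flat directions.* We need vectors $u_s,v_s\in\mathbb R^m$, depending only on the parity of $s$, such that $\|u_s\|_q=1$, $v_s\ne0$ and

$$v_{s+1}\in u_s+\mathbb Rv_s,\qquad\|(1-b)u_s+av_s\|_q\le1-b+C_0|a|^r \tag{10}$$

for some $C_0>0$ and all small $|a|,|b|$. We work in the first two coordinates and take $v_s=u_{s+1}$.

- For $q\ge2$, let $u_1=(1,0)$ and $u_2=(0,1)$. Then $\|u_s+av_s\|_q^q=1+|a|^q$.
- For $q<2$, let $u_1=2^{-1/q}(1,1)$ and $u_2=2^{-1/q}(1,-1)$. Then $\|u_s+av_s\|_q^q=\frac12((1+a)^q+(1-a)^q)=1+O(a^2)$.

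Homogeneity gives (10) in both cases.

*Step 2: the instance.* Choose a basis among the rows $b_j$ of $B$ that has a cascade of length $h$. Expand every row in this basis as $b_j=\sum_i\kappa_{ij}b_i$. The numbers $\kappa_s=\kappa_{i_sj_s}$ and $\kappa_s'=\kappa_{i_sj_{s+1}}$ are nonzero. Negating a row merely negates the corresponding dual block, so we may assume $\kappa_s>0$.

Define the *level* of $j$ as the largest $s$ with $\kappa_{i_sj}\ne0$, or $0$ if there is none. Both $i_s$ and $j_s$ have level $s$, and basic rows outside the cascade have level $0$. Put
$$\alpha_j^*=\operatorname{sign}(\kappa_{i_sj})\,u_s\ \text{ at level }s\ge1,\qquad\alpha^*_j=0\ \text{ at level }0,$$
and let $y=-\lambda D^\top\alpha^*$. Then $\beta^*=0$ and $\Delta(\alpha)=\frac{\lambda^2}2\|D^\top(\alpha-\alpha^*)\|^2$.

Every $\alpha\in\Omega^*$ agrees with $\alpha^*$ at all positive levels. To see this, suppose that they agree above level $s$. Comparing coefficients of $b_{i_s}$ in $\sum_jb_j\otimes(\alpha_j-\alpha_j^*)=0$ gives
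$$\sum_{j\text{ of level }s}|\kappa_{i_sj}|\,\big(\operatorname{sign}(\kappa_{i_sj})\alpha_j-u_s\big)=0 .$$
Since $u_s$ is an extreme point of the ball, every term vanishes. Downward induction on $s$ proves the assertion.

*Step 3: the curve.* Fix $M>C_0\max_s(\kappa_s+\kappa_s^r)$, and define
$$t_1=t,\qquad t_{s+1}=M|t_s|^r/\kappa_s',\qquad\xi_s=t_sv_s-C_0|t_s|^ru_s .$$
Starting from $\alpha^*$, add $\xi_s$ to block $j_s$ for each $s$, and subtract $\sum_s\kappa_{ij_s}\xi_s$ from each basic block $i$. This leaves $D^\top\alpha$ unchanged. Then subtract $M|t_h|^ru_h$ from block $i_h$, and call the result $\alpha(t)$.

We check feasibility for small $t$. The blocks of level $0$ are $O(t)$. The blocks $j_s$ are feasible by (10). Because $\kappa_{i_sj_{s'}}=0$ for $s'<s$, block $i_s$ equals
$$\big(1-(M-C_0\kappa_s)|t_s|^r\big)u_s-(\kappa_s+o(1))\,t_sv_s+o(|t_s|^r).$$
The term containing $M$ comes from $\xi_{s+1}$ when $s<h$, and from the final subtraction when $s=h$. By (10), the norm of this block is at most
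$$1-\big(M-C_0\kappa_s-C_0\kappa_s^r-o(1)\big)|t_s|^r<1 .$$
No other block changes.

By Step 2, $\operatorname{dist}(\alpha(t),\Omega^*)\ge\|\xi_1\|\ge c_1t$. Moreover, $\|D^\top(\alpha(t)-\alpha^*)\|=O(|t_h|^r)=O(t^\nu)$, so $\Delta(\alpha(t))=O(t^{2\nu})$. The last claim follows from Lemma 3.2(b). □

For instance, the optimal exponent for $\ell_2$ convex clustering of $\bar n$ points on the complete graph is $1/(2^{\bar n-1}-1)$, already in the plane. On $K_{2,b}$ it is $1/7$ for all $b\ge3$.

**Remark (other norms).** The proof of Proposition 3.4 uses only (8) and a comparison with the Euclidean norm. With a modified $H$, it applies to any penalty norm whose dual satisfies (8), including the Schatten norms with $1<p<\infty$ [2].

The proof of Theorem 3.6 uses only strict convexity and (10). With $r=2$, condition (10) can be met for every strictly convex norm. Indeed, the unit circle of a planar section is twice differentiable almost everywhere. Two distinct, non-antipodal such points have non-parallel tangents, which can be rescaled to give $v_1,v_2$. Thus, on $B\otimes I_m$ with $m\ge2$, no penalty norm with a strictly convex dual has a worst-case growth order below $2^{1+h}$.

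### 3.5 The exact exponent of each instance

Now fix an arbitrary instance. Choose $\alpha^\circ\in\Omega^*$ for which $T=\{j:\|\alpha_j^\circ\|_q=1\}$ is minimal under inclusion. Every optimal point agrees with $\alpha^\circ$ on $T$, since otherwise their midpoint would have a smaller such set.

For $j\in T$, define
$$\sigma_j(x)=-q\sum_l\operatorname{sign}(\alpha^\circ_{jl})|\alpha^\circ_{jl}|^{q-1}x_{jl},\qquad r_{jl}=\begin{cases}2,&\alpha^\circ_{jl}\ne0,\\ q,&\alpha^\circ_{jl}=0.\end{cases}$$
Let $J=\{j:D_j\beta^*\ne0\}$. Each $\alpha_j^\circ$ minimizes $\langle D_j\beta^*,\cdot\rangle$ over the ball. Hence $J\subseteq T$, and there are $\pi_j>0$ with

$$\lambda\langle D\beta^*,x\rangle=\sum_{j\in J}\pi_j\sigma_j(x). \tag{11}$$

**Lemma 3.7.** *There are $c,C>0$ such that, for $j\in T$ and $\|x_j\|_\infty\le2$,*

$$c\sum_l|x_{jl}|^{r_{jl}}\le\|\alpha^\circ_j+x_j\|_q^q-1+\sigma_j(x)\le C\sum_l|x_{jl}|^{r_{jl}}. \tag{12}$$

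*Moreover, every feasible point $\alpha=\alpha^\circ+x$ satisfies*

$$\|x_T\|\le\operatorname{dist}(\alpha,\Omega^*)\lesssim\|x_T\|+\|D^\top x\|. \tag{13}$$

*Proof.* The middle term of (12) is a sum of first-order Taylor remainders of $|\cdot|^q$. Each remainder divided by $|x_{jl}|^{r_{jl}}$ is positive and continuous for $x_{jl}\ne0$, and has a positive finite limit at $0$. Compactness gives (12).

The left inequality in (13) holds because all optimal points agree on $T$. For the right one, let $x'$ be the projection of $x$ onto the subspace $\{w:w_T=0,\ D^\top w=0\}$. Then $\epsilon:=\max_j\|x_j-x_j'\|_q\lesssim\|x_T\|+\|D^\top x\|$. Choose $\rho>0$ with $\|\alpha_j^\circ\|_q\le1-\rho$ for $j\notin T$. By convexity of the norm, $\alpha^\circ+\frac\rho{\rho+\epsilon}x'$ is feasible, and hence optimal. Its distance from $\alpha$ is $\lesssim\epsilon$. □

The following procedure is a form of facial reduction. The order of its reductions matters, because the ball has different orders of contact in different coordinates. A finite label $g_j$ records the estimate $\sigma_j(x)\lesssim\Delta^{1/g_j}$.

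> **Algorithm 1: Growth order of an instance**
>
> Set $\gamma_1=2$, $g_j=1$ for $j\in J$, and $g_j=\infty$ for $j\in T\setminus J$. For $k=1,2,\dots$:
>
> 1. Let $\mathcal K_k$ be the polyhedral cone of all $w$ such that $D^\top w=0$, $\sigma_j(w)\ge0$ for $j\in T$, and $w_{jl}=0$ whenever $j\in T$ and $g_jr_{jl}\le\gamma_k$.
> 2. If $w_T=0$ for all $w\in\mathcal K_k$, return $\gamma^*=\gamma_k$.
> 3. Set $g_j=\gamma_k$ for each $j\in T$ such that $g_j=\infty$ and $\sigma_j$ vanishes on $\mathcal K_k$.
> 4. Let $\gamma_{k+1}$ be the smallest finite number $g_jr_{jl}$ exceeding $\gamma_k$.

**Theorem 3.8 (Exact exponent).** *Algorithm 1 returns within $2n+1$ rounds, and $\gamma^*=2^aq^b$ for some integers $a,b\ge0$. The instance has growth of order $\gamma^*$. If $\gamma^*>2$, it also has a slow curve of order $\gamma^*$. Consequently, the GEB with exponent $\theta\in(0,1]$ holds if and only if $\theta\le1/(\gamma^*-1)$.*

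*Proof.* *Termination.* Suppose that step 4 of round $k$ finds no number. Since $r_{jl}>1$, no label was assigned in this round. Every block with a finite label then vanishes on $\mathcal K_k$. As step 2 did not return, some blocks of $T$ are unlabeled. A point $w$ in the relative interior of $\mathcal K_k$ has $\sigma_j(w)>0$ for all of them. By (12), $\alpha^\circ+tw$ is feasible for small $t>0$. It is then optimal and differs from $\alpha^\circ$ on $T$, which is impossible.

So step 4 is well defined. Each block supplies at most two numbers $g_jr_{jl}$, which bounds the number of rounds. The form of $\gamma^*$ follows by induction.

*Growth.* Let $\alpha^\circ+x$ be feasible, with gap $\Delta$. By (12), $\sigma_j(x)\ge c\sum_l|x_{jl}|^{r_{jl}}\ge0$ for $j\in T$. We show by induction that $\sigma_j(x)\lesssim\Delta^{1/g_j}$ for every finite label. For $j\in J$, this follows from (5) and (11).

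Suppose that it holds at the start of round $k$. Then $|x_{jl}|\lesssim\Delta^{1/(g_jr_{jl})}$ on the labeled blocks, and $\|D^\top x\|\lesssim\Delta^{1/2}$ by (5). Since $\Delta$ is bounded, $x$ violates the constraints of $\mathcal K_k$ by $\lesssim\Delta^{1/\gamma_k}$. By Hoffman's bound [13], the distance to a nonempty polyhedron is at most a constant times the constraint violation. Thus
$$\operatorname{dist}(x,\mathcal K_k)\lesssim\Delta^{1/\gamma_k}.$$
This proves the estimate for the labels assigned in step 3. In the last round it gives $\|x_T\|\lesssim\Delta^{1/\gamma^*}$, and (13) yields growth of order $\gamma^*$.

*Slow curve.* Suppose that the algorithm returns in round $K\ge2$, and put $\gamma_0=1$. For $j\in T$, define $a(j)$ by $g_j=\gamma_{a(j)}$, with $a(j)=K$ if $j$ is never labeled.

Let $v^0=-\alpha^\circ$, and let $v^1$ be $v^0$ with the blocks in $J$ set to zero. For $2\le k\le K$, choose $v^k$ in the relative interior of $\mathcal K_{k-1}$. We can arrange $v^K_T\ne0$, because round $K-1$ did not return. These vectors have three properties, where $j\in T$.

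1. *We have $\sigma_j(v^k)\ge0$ for all $k$, and $\sigma_j(v^{a(j)})>0$.* If $a(j)\le1$, the latter value is $q$. Otherwise $j$ was not labeled in round $a(j)-1$. So $\sigma_j$ is nonnegative and not identically zero on $\mathcal K_{a(j)-1}$, and hence positive on its relative interior.

2. *If $v^k_{jl}\ne0$, then $\gamma_k\le\gamma_{a(j)}r_{jl}$.* This is clear for $k\le a(j)$. If $k>a(j)$, then $k\ge2$ because $v^1_J=0$. Either $a(j)=k-1$, or the label of $j$ was in place when $\mathcal K_{k-1}$ was formed. In both cases $\gamma_{a(j)}r_{jl}>\gamma_{k-1}$, and step 4 gives the claim.

3. *We have $D^\top v^k=0$ for $k\ge2$, and $\langle D\beta^*,v^k\rangle=0$ for $k\ge1$.* This is immediate from the definitions.

For $u\in(0,1]$, set
$$x(u)=\epsilon\sum_{k=0}^Ku^{1/\gamma_k}v^k,\qquad M=\sum_{k=0}^K\|v^k\|_\infty .$$
The first two properties give
$$\sigma_j(x(u))\ge\epsilon\,\sigma_j(v^{a(j)})\,u^{1/\gamma_{a(j)}},\qquad|x_{jl}(u)|^{r_{jl}}\le(\epsilon M)^{r_{jl}}u^{1/\gamma_{a(j)}} .$$
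Fix $\epsilon>0$ small. Since $r_{jl}>1$, inequality (12) shows that the blocks of $\alpha^\circ+x(u)$ in $T$ are feasible for all $u$. The other blocks are feasible because those blocks of $\alpha^\circ$ are interior.

The third property and (5) give $\Delta(\alpha^\circ+x(u))\lesssim u$. Also $\|x_T(u)\|\ge c_1u^{1/\gamma^*}$ for small $u$. By (13), the choice $u=t^{\gamma^*}$ gives a slow curve of order $\gamma^*$.

The statement about $\theta$ now follows from Lemma 3.2 and the boundedness of $R$. □

**Corollary 3.9.** *(a) The Lipschitz GEB holds if and only if $w_T=0$ for all $w\in\mathcal K_1$.*

*(b) Let $p\ge2$, and let $D_F$ consist of the blocks with $D_j\beta^*=0$. Then $\gamma^*\le2^{1+h(D_F)}$. In convex clustering with clusters of at most $s\ge2$ points, this gives $\gamma^*\le2^{s-1}$.*

*Proof.* Part (a) is the case $\gamma^*=2$. In (b), all $r_{jl}\le2$, so (5), (11) and (12) give $\|x_J\|\lesssim\Delta^{1/2}$. Hence $\|D_F^\top x_F\|\lesssim\Delta^{1/2}$.

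Proposition 3.4 for $D_F$ gives a feasible $\bar\alpha_F$ with $D_F^\top\bar\alpha_F=D_F^\top\alpha_F^\circ$, at distance $\lesssim\Delta^{2^{-1-h(D_F)}}$ from $\alpha_F$. If $D_F$ is empty or zero, take $\bar\alpha_F=\alpha_F$. The point $(\alpha_J^\circ,\bar\alpha_F)$ is optimal, which proves growth of order $2^{1+h(D_F)}$. The last claim follows from Proposition 3.3. □

The non-polyhedral theorem of [11] is the case of (b) in which $D_F$ is empty.

**Example.** For $1<p<2$, the Lipschitz GEB can fail on an open set of data, even under strict complementarity ($T=J$). Take $D_1=I_2$, $D_2=\operatorname{diag}(0,1)$, $\lambda=1$, and the squared loss with $y_1>1$ and $|y_2|<1$. Then $\beta^*=(y_1-1,0)$, $\alpha^\circ=((-1,0),(0,-y_2))$ and $T=J=\{1\}$. The cone $\mathcal K_1$ contains $((0,1),(0,-1))$, and the second round returns $\gamma^*=q>2$.

## 4 Algorithmic Framework

### 4.1 Generalized dual gradient ascent

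We analyze the method of [10]. Our step sizes $0<\eta\le1/L$ include those allowed in its Theorem 4.1.

> **Algorithm 2: GDGA**
>
> Given $\alpha^0\in\mathbb B_q^n$, for $k=0,1,\dots$:
>
> 1. Compute $\beta^k$ with $\|\beta^k-\beta(\alpha^k)\|\le\hat\varepsilon$.
> 2. Set $\alpha^{k+1}=\operatorname{proj}_{\mathbb B_q^n}(\alpha^k-\eta\lambda D\beta^k)$.

We call the method *exact* if $\hat\varepsilon=0$. For the squared loss, the exact step is $\beta^k=y+\lambda D^\top\alpha^k$.

### 4.2 Complexity of GDGA

The passage from growth to an upper bound on the iteration count follows standard lines [6]. Theorem 3.5 supplies explicit values of $\gamma$ and $A$ for every instance, and Theorem 3.8 supplies the smallest $\gamma$.

**Theorem 4.1.** *Suppose that (2) has growth of order $\gamma$ with constant $A$. Put $\zeta=1-2/\gamma$, $\delta=\mu\varepsilon/8$ and $P=\lceil\log_2\max\{1,\Delta(\alpha^0)/\delta\}\rceil$. Let*
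$$N=\begin{cases}P\lceil A/\eta\rceil,&\gamma=2,\\[2pt] P+\Big\lceil\dfrac{A\,\delta^{-\zeta}}{\eta(2^\zeta-1)}\Big\rceil,&\gamma>2.\end{cases}$$
*If $\hat\varepsilon\le\sqrt\varepsilon/(2N+2)$, then $\beta^N$ is $\varepsilon$-optimal. For the exact method, $\Delta(\alpha^N)\le\delta$.*

*Proof.* Consider first the exact iterates $\tilde\alpha^k$. By (3), their gaps are nonincreasing. Start from an iterate with gap at most $u$, and sum (3) with $z$ its nearest optimal point. After $k$ further steps, the gap is at most $Au^{2/\gamma}/(2\eta k)$. It is therefore at most $u/2$ after $\lceil Au^{-\zeta}/\eta\rceil$ steps.

Summing over $u=2^i\delta$ for $1\le i\le P$ gives $\Delta(\tilde\alpha^N)\le\delta$. By Lemma 3.1, $\|\beta(\tilde\alpha^N)-\beta^*\|\le\sqrt\varepsilon/2$.

Since $G_\eta$ is nonexpansive, $\|\alpha^N-\tilde\alpha^N\|\le N\eta\lambda\|D\|\hat\varepsilon$. The map $\beta(\cdot)$ is $(\lambda\|D\|/\mu)$-Lipschitz, so
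$$\|\beta^N-\beta(\tilde\alpha^N)\|\le(1+N\eta L)\hat\varepsilon\le\sqrt\varepsilon/2 .\qquad\square$$

**Theorem 4.2.** *Fix an instance and run exact GDGA. If $\gamma^*=2$, it converges linearly, uniformly in $\alpha^0$. If $\gamma^*>2$, then*
$$\sup_{\alpha^0\in\mathbb B_q^n}\Delta(\alpha^k)=\Theta\big(k^{-\gamma^*/(\gamma^*-2)}\big).$$
*If in addition $D\beta^*=0$, the same estimate holds for $\sup_{\alpha^0}\|\beta^k-\beta^*\|^2$.*

*Proof.* The upper bounds follow from Theorems 3.8 and 4.1. For the lower bound, start on the slow curve at the parameter $t$ with $c_1^2t^{2-\gamma^*}=8\eta c_2k$. Lemma 3.2(b) gives $\operatorname{dist}(\alpha^k,\Omega^*)\ge c_1t/2$. Growth of order $\gamma^*$ then gives $\Delta(\alpha^k)\ge(c_1^2t^2/4A)^{\gamma^*/2}$, which has the stated order. The last claim follows from Lemma 3.1. □

Because the constant in Theorem 3.5 is uniform, we can also take the supremum over the data.

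**Corollary 4.3.** *Let $D=B\otimes I_m$ with $m\ge2$ and $\nu=r^{h(D)}>1$. Fix $\lambda$ and $\eta$. For exact GDGA on the squared loss,*
$$\sup_{y}\ \sup_{\alpha^0\in\mathbb B_q^n}\|\beta^k-\beta^*\|^2=\Theta\big(k^{-\nu/(\nu-1)}\big).$$

*Proof.* By (3), $\Delta(\alpha^1)\le2mn/\eta$ for all $y$ and $\alpha^0$. The constant $A$ in Theorem 3.5 is also independent of $y$. Theorem 4.1, started at $\alpha^1$, therefore gives the upper bound. The instance of Theorem 3.6 has $\gamma^*=2\nu$ and $\beta^*=0$, so Theorem 4.2 gives the lower bound. □

**Remark (acceleration).** With exact gradients, $k$ steps of FISTA from $\alpha$ leave a gap of at most $2L\operatorname{dist}(\alpha,\Omega^*)^2/(k+1)^2$ [5]. Each halving in the proof of Theorem 4.1 then takes $\lceil2\sqrt{LA}\,u^{-\zeta/2}\rceil$ steps. For $\nu>1$, restarting as in [18] thus needs $O(\varepsilon^{-(1-1/\nu)/2})$ steps on every instance.

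## 5 Proofs

### 5.1 Proof of Lemma 3.2

(a) Let $\eta=\min\{1,1/L\}$, $\alpha^+=G_\eta(\alpha)$ and $\rho=\operatorname{dist}(\alpha,\Omega^*)$. Apply (3) with $z$ the optimal point nearest to $\alpha$. The inequality $a^2-b^2\le2a(a-b)$ and (4) give
$$\eta\Delta(\alpha^+)\le\rho\|\alpha^+-\alpha\|\le\rho\|R(\alpha)\| .$$
If $\|R(\alpha)\|\le\rho/2$, then $\operatorname{dist}(\alpha^+,\Omega^*)\ge\rho/2$. Growth at $\alpha^+$ gives $(\rho/2)^\gamma\le A^{\gamma/2}\rho\|R(\alpha)\|/\eta$, which yields the first term of (6).

Otherwise $\rho<2\|R(\alpha)\|$. Since also $\rho\le2\sqrt{mn}$, this yields the second term.

(b) Let $\alpha^k=G_\eta^k(\alpha(t))$. Summing (3) with $z=\alpha^k$ gives
$$\sum_k\|\alpha^{k+1}-\alpha^k\|^2\le2\eta c_2t^\gamma .$$
By Cauchy–Schwarz, $\|\alpha^k-\alpha^0\|\le(2k\eta c_2t^\gamma)^{1/2}\le c_1t/2$ in the stated range of $k$. This proves the first claim.

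Now take $\eta=\min\{1,1/L\}$. The range contains $\Theta(t^{2-\gamma})$ steps, so one of them has length $O(t^{\gamma-1})$. By (4), the corresponding iterate has residual $O(t^{\gamma-1})$, while its distance from $\Omega^*$ is at least $c_1t/2$. Letting $t\to0$ excludes every exponent larger than $1/(\gamma-1)$. □

### 5.2 Proof of Proposition 3.3

Consecutive fundamental cycles of a cascade share an edge, so a cascade lies in one component. In a simple graph, the cycle of $j_1$ contains at least two tree edges, and only $i_1$ among them belongs to the cascade. This gives the bound $\bar n-2$.

*Forests and cacti.* A cascade of length one exists exactly when the graph has a cycle. A cascade of length two requires two cycles sharing an edge, which a cactus does not have.

*The graph $K_{2,b}$.* Every spanning tree consists of a two-edge path between the two hubs and $b-1$ pendant edges. Each fundamental cycle contains this path and its own pendant edge. The edge $i_2$ must be pendant, since $i_2\not\sim j_1$. It then lies on only one fundamental cycle, so the length is at most two. Length two is attained by taking $i_1$ on the path and $i_2$ the pendant edge of $j_2\ne j_1$.

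*Complete graphs.* Use the star centered at $0$ on the vertices $0,\dots,\bar n-1$. The edges $j_s=\{s,s+1\}$ and $i_s=\{0,s+1\}$, for $1\le s\le\bar n-2$, form a cascade.

*Grids.* Use as the tree the path that traverses the rows in alternating directions. Each vertex outside the first row, other than the first one visited in its row, has exactly one non-tree edge to an earlier vertex. For the $s$-th such vertex, let $j_s$ be that edge and $i_s$ the path edge entering the vertex.

The cycle of $j_s$ contains $i_s$ and the two path edges before it, but no later path edge. For $s\ge2$, one of those two edges is $i_{s-1}$. This gives a cascade that uses all $(a-1)(b-1)$ non-tree edges, so none is longer. □

## 6 Discussion

For every $p\in(1,\infty)$, the dual filtering-clustering problem satisfies a global error bound with no hypothesis on its solution and with a constant independent of the data. We have determined the best exponent for each instance, and the best exponent over all data for each operator $B\otimes I_m$ with $m\ge2$.

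The results have three limitations. For general operators, including isotropic total variation, we prove that the depth gives a valid exponent, but not that it gives the best one. Algorithm 1 takes a dual solution as input, so it explains the behavior of an instance but does not predict it before solving. Finally, our lower bounds on rates concern GDGA with a constant step and the worst starting point. They do not exclude faster convergence from a particular start or for other first-order methods.

## References

[1] M. V. Balashov and D. Repovš. Uniform convexity and the splitting problem for selections. arXiv:0908.1216, 2009.

[2] K. Ball, E. A. Carlen, and E. H. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. *Inventiones Mathematicae*, 115, 1994.

[3] M. Bartelt and W. Li. Exact order of Hoffman's error bounds for elliptic quadratic inequalities derived from vector-valued Chebyshev approximation. *Mathematical Programming*, 88, 2000.

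[4] A. Beck. *First-Order Methods in Optimization*. SIAM, 2017.

[5] A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM Journal on Imaging Sciences*, 2, 2009.

[6] J. Bolte, T. P. Nguyen, J. Peypouquet, and B. W. Suter. From error bounds to the complexity of first-order descent methods for convex functions. *Mathematical Programming*, 165, 2017.

[7] J. A. Clarkson. Uniformly convex spaces. *Transactions of the AMS*, 40, 1936.

[8] D. Drusvyatskiy and A. S. Lewis. Error bounds, quadratic growth, and linear convergence of proximal methods. *Mathematics of Operations Research*, 43, 2018.

[9] F. Ekbatani, B. Natura, and L. A. Végh. Circuit imbalance measures and linear programming. In *Surveys in Combinatorics*, 2022.

[10] N. Ho, T. Lin, and M. I. Jordan. On structured filtering-clustering: Global error bound and optimal first-order algorithms. Version dated August 4, 2019.

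[11] N. Ho, T. Lin, and M. I. Jordan. Revised version of [10]. arXiv:1904.07462.

[12] T. Hocking, J.-P. Vert, F. Bach, and A. Joulin. Clusterpath: An algorithm for clustering using convex fusion penalties. In *ICML*, 2011.

[13] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49, 1952.

[14] J. Li and Q. Li. Primal-dual error bounds and KKT metric subregularity in convex composite optimization. arXiv:2610.08587, 2026.

[15] W. Li. Abadie's constraint qualification, metric regularity, and error bounds for differentiable convex inequalities. *SIAM Journal on Optimization*, 7, 1997.

[16] S. B. Lindstrom, B. F. Lourenço, and T. K. Pong. Optimal error bounds in the absence of constraint qualifications with applications to the $p$-cones and beyond. arXiv:2109.11729.

[17] Z.-Q. Luo and J. F. Sturm. Error analysis. In *Handbook of Semidefinite Programming*. Kluwer, 2000.

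[18] V. Roulet and A. d'Aspremont. Sharpness, restart, and acceleration. *SIAM Journal on Optimization*, 30, 2020.

[19] T. Wang and J.-S. Pang. Global error bounds for convex quadratic inequality systems. *Optimization*, 31, 1994.

[20] Y.-X. Wang, J. Sharpnack, A. J. Smola, and R. J. Tibshirani. Trend filtering on graphs. *Journal of Machine Learning Research*, 17, 2016.

[21] M. Yi, G. Li, and T. K. Pong. Error bound for convex inequality systems via error-bound residual functions. arXiv:2612.36997, 2026.

[22] Z. Zhou and A. M.-C. So. A unified approach to error bounds for structured convex optimization problems. *Mathematical Programming*, 165, 2017.
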